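# Consistent estimation from the mean graph without an identifiable mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the layers is the simplest way to find the classes of a multi-graph stochastic block model, and it works when the mean connection probabilities separate the classes. We ask what is left in the mean graph when they do not. For a fixed number of nodes $N$ and stationary ergodic connection probabilities, we give necessary and sufficient conditions for consistent estimation from the mean graph as the number of layers grows. An identifiable mean is not needed. If two classes with the same mean differ along only *one* direction, no estimator is consistent almost surely, whatever the dynamics. With *two* directions, almost sure consistency is possible. When the layers are driven by a Gaussian factor with long memory, consistency in probability and almost sure consistency have different sharp thresholds. Even in the standard example of cancellation, with independent layers, all labels can be recovered with limiting probability $1-(1+o(1))\sqrt{21\log N/(\pi N)}$.

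## 1 Introduction

A dynamic network is often reduced to one weighted graph that records how often each pair of nodes was connected. This *mean graph* is cheap to store, and it may be all that is released. It is therefore useful to know which class structures survive the averaging.

Han, Xu and Airoldi (2015) studied the mean graph in the multi-graph stochastic block model (SBM). They fix the nodes, let the number of layers $T$ grow, and take the class connection probabilities $P^t$ to be stationary and ergodic. Their Theorem 1 states that spectral clustering is consistent almost surely when $M=E(P^t)$ has distinct rows. To show what can go wrong otherwise, they let $P^t$ be equally likely to be

$$\begin{pmatrix}0.7&0.3\\0.3&0.7\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}0.3&0.7\\0.7&0.3\end{pmatrix}.\tag{1}$$

Every off-diagonal entry of the mean graph then tends to $1/2$.

The limit carries no information, but the noise also vanishes as the limit is approached. In this paper, we ask: *can the classes be read from the mean graph when its limit does not distinguish them?*

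We first give exact criteria that cover all estimators (Section 4.1). We then determine which marginal laws of $P^t$ permit consistency for some dynamics (Section 4.2). Next we locate the thresholds in a Gaussian factor model (Section 4.3). Finally we compute the best accuracy under short memory in a family containing (1) (Section 4.4).

Our main finding is that almost sure consistency without an identifiable mean is possible, and that it requires two fluctuating directions. In the factor model, the strongest direction decides consistency in probability, while the *second strongest* decides almost sure consistency. To our knowledge, these are the first necessary and sufficient conditions for consistency of the mean graph in this regime.

## 2 Related work

The multi-graph SBM is due to Holland et al. (1983). After Han et al. (2015), clustering of summed layers was analyzed by Taylor et al. (2016), Bhattacharyya and Chatterjee (2018), and Paul and Chen (2020). These works let $N$ grow and treat connection probabilities whose average retains the class structure. The risk of cancellation motivated methods that use the layers separately (Lei et al., 2020; Lei and Lin, 2023), whose limits were studied by Lei et al. (2024). We allow the means to cancel exactly and still observe only the average.

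Our analysis draws on the theory of stationary random walks. Centered walks on the line are recurrent (Atkinson, 1976), and so are planar walks that satisfy the central limit theorem (Schmidt, 1998; Conze, 1999). Our series criterion is in the spirit of the rate-of-escape test of Dvoretzky and Erdős (1951).

Gaussian state-space models for $P^t$ were used by Xu and Hero (2014), and long memory has been reported in messaging activity (Rybski et al., 2009). The role of the Hermite rank in limit theorems is classical (Taqqu, 1975; Dobrushin and Major, 1979; Breuer and Major, 1983). Bai and Taqqu (2013) treat vectors of mixed rank. Limit theorems do not give the almost sure lower bound that we need. We obtain it from a uniform density estimate, proved by conditioning on all but a few Gaussian directions, as in the stratification method of Davydov et al. (1998).

## 3 Multi-graph stochastic block model

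There are $N$ nodes with labels $c_i\in\{1,\dots,K\}$, where $K\ge2$. The class sizes are fixed, and the smallest is $m\ge2$. The sequence $\vec P=(P^t)$ of symmetric matrices in $[0,1]^{K\times K}$ is stationary and ergodic, and its law does not depend on $c$. Given $\vec P$, the undirected edges are generated as

$$G^t_{ij}\overset{\text{ind}}{\sim}\operatorname{Bern}(P^t_{c_ic_j}),\qquad i<j.$$

We assume throughout that no block is noiseless, meaning that $E[P^1_{kl}(1-P^1_{kl})]>0$ for all $k,l$. Put $M=E(P^1)$ and $\bar G_T=T^{-1}\sum_{t\le T}G^t$. A pair $k\ne l$ is *tied* if rows $k$ and $l$ of $M$ are equal.

An *estimator* is a sequence of functions $\hat c_T$ of $\bar G_T$. It may depend on the class sizes and on the law of $\vec P$. We write $\hat c_T=c$ when the two partitions agree. The estimator is

- *weakly consistent* if $\Pr_c(\hat c_T=c)\to1$;
- *strongly consistent* if $\Pr_c(\hat c_T=c\text{ for all large }T)=1$.

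Each property must hold for every labeling $c$ with the given class sizes.

Our consistency results all use one estimator, which needs only $K$. *Row clustering* computes

$$\operatorname{dist}(i,j)^2=\sum_{h\ne i,j}(\bar G_{T,ih}-\bar G_{T,jh})^2$$

and links pairs in increasing order of distance until $K$ connected components remain. Unlike singular vectors, these distances need no rank condition and are unaffected by the zero diagonal.

## 4 Consistent estimation from the mean graph

### 4.1 Necessary and sufficient conditions

Write $P_{k\cdot}$ for row $k$ and $|\cdot|$ for the Euclidean norm. Define

$$D^{kl}_T=\sum_{t\le T}(P^t_{k\cdot}-P^t_{l\cdot}),\qquad \Delta_T=\min_{k\ne l}\frac{|D^{kl}_T|^2}{T},\qquad \rho_j=\min_{2^j\le T<2^{j+1}}\Delta_T .$$

For an untied pair, $|D^{kl}_T|$ grows linearly by the ergodic theorem. For a tied pair, $D^{kl}_T$ is a centered stationary walk in $\mathbb R^K$.

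**Theorem 1.**

*(a) For any class sizes, a weakly consistent estimator exists if and only if $\Delta_T\to\infty$ in probability. Row clustering is then weakly consistent.*

*(b) A strongly consistent estimator exists for some class sizes if and only if there is a constant $a>0$ such that*

$$\sum_j e^{-a\rho_j}<\infty\quad\text{a.s.}\tag{2}$$

*Row clustering is then strongly consistent whenever $m\ge32a+1$.*

The idea is that each doubling of $T$ gives the noise a fresh chance to cause an error, and this chance is exponential in $\rho_j$. Two lemmas make this precise. Let $W_T=T\bar G_T-E(T\bar G_T\mid\vec P)$ be the accumulated noise under the true labeling, with $W_0=0$.

**Lemma 1.** *For any set of times $J\subset[n,2n]$,*

$$\Pr\nolimits_c(\text{row clustering errs at some }T\in J\mid\vec P)\le N^2 5^N\exp\Big(-\frac{m-1}{32}\min_{T\in J}\Delta_T\Big).$$

**Lemma 2.** *There are $a_0,b_0>0$, depending only on $N$ and the law of $P^1$, with the following property. Fix an estimator. For almost every $\vec P$ and all large $T$ with $\Delta_T\le\sqrt{\log T}$, there is a labeling $z=z_T$ with the given class sizes such that, for every $0\le s\le T/2$,*

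$$\Pr\nolimits_z(\hat c_T\ne z\mid\vec P,G^1,\dots,G^s)\ge b_0e^{-a_0\Delta_T}\,\mathbf 1\{\|W_s\|_\infty\le N\sqrt T\}.$$

The proofs are in Appendix A.

### 4.2 Consistency and the dimension of the fluctuations

Let $\nu$ be the law of $P^1$. The *dimension* of a pair $k\ne l$ is the dimension of the smallest linear subspace that almost surely contains $P^1_{k\cdot}-P^1_{l\cdot}$.

**Theorem 2.** *Every marginal law $\nu$ falls into one of three cases.*

*(a) No pair is tied. Then row clustering is strongly consistent for every stationary ergodic process with marginal $\nu$.*

*(b) Some tied pair has dimension at most one. Then no estimator is strongly consistent, for any such process and any class sizes.*

*(c) Tied pairs exist and all have dimension at least two. Then there is a mixing process with marginal $\nu$ for which row clustering is strongly consistent for all class sizes. For independent $P^t$, no estimator is even weakly consistent.*

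*Moreover, weak consistency is possible for some process with marginal $\nu$ if and only if no pair has dimension zero.*

Case (a) is the regime of Han et al. (2015). In case (b), a centered walk on a line keeps returning to the origin, and each return erases the difference between two classes. In case (c), the walk can go around the origin. Its distance from the origin is $o(T)$, yet it can remain far above the noise level $\sqrt T$. The proof is in Appendix B.

### 4.3 Consistency under long memory

We now determine how much memory is needed. Let $P^t=F(\xi_t)$, where $F$ is any measurable function and $(\xi_t)$ is a stationary Gaussian sequence with standard normal marginals. Assume that its covariance $\gamma$ and spectral density $\psi$ satisfy

$$C^{-1}\le\gamma(t)(1+|t|)^{\beta}\le C,\qquad \psi(\omega)\ge C^{-1}|\omega|^{\beta-1}\quad(|\omega|\le\pi)\tag{3}$$

for some $\beta\in(0,1)$. Fractional Gaussian noise with Hurst index $H\in(1/2,1)$ satisfies (3) with $\beta=2-2H$. Since $\gamma(t)\to0$, the process is mixing.

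For a tied pair, expand the row difference in monic Hermite polynomials:

$$F_{k\cdot}(x)-F_{l\cdot}(x)=\sum_{d\ge1}f_d\,\mathrm{He}_d(x),\qquad f_d\in\mathbb R^K.$$

The *first rank* of the pair is the least $d$ with $f_d\ne0$. Its *second rank* is the least $d$ for which $f_1,\dots,f_d$ span a plane. Either may be infinite. Let $d_1$ and $d_2$ be the largest first and second ranks over all tied pairs.

**Theorem 3.** *Assume (3) and that some pair is tied. For any class sizes:*

*(a) If $\beta d_1\le1$, row clustering is weakly consistent. If $\beta d_1>1$, no estimator is.*

*(b) If $\beta d_2<1$, row clustering is strongly consistent. If $\beta d_2>1$, no estimator is.*

We sketch the proof here and give the details in Appendix C. Put

$$Z_d(T)=\sum_{t\le T}\mathrm{He}_d(\xi_t),\qquad h_d=1-\beta d/2.$$

A direction of rank $d$ has size $T^{h_d}$ if $\beta d<1$, and size $O(\sqrt T)$ if $\beta d>1$. At a typical time, the largest direction separates the classes. When that direction crosses zero, the second one must take over. The following lemma shows that the two are rarely small together.

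**Lemma 3.** *Let $1\le p<q$ and $\beta q<1$. Under (3), the vector $(T^{-h_p}Z_p(T),\,T^{-h_q}Z_q(T))$ has a density on $\mathbb R^2$ that is bounded uniformly over all large $T$.*

*Remark 1.* Theorem 3 does not decide strong consistency at the single value $\beta=1/d_2$.

### 4.4 Accuracy under short memory

If a tied pair obeys the central limit theorem, Theorem 1 rules out consistency. The mean graph can nevertheless be accurate. In this subsection, the labels $c_i\in\{\pm1\}$ are independent and uniform, and

$$P^t_{c_ic_j}=\tfrac12+\theta_tc_ic_j.$$

Here $(\theta_t)$ is stationary, ergodic and centered, with $v=1/4-E\theta_1^2>0$. Let $e_{N,T}$ be the smallest probability that an estimator fails to return $\pm c$.

**Theorem 4.** *Suppose that $T^{-1/2}\sum_{t\le T}\theta_t$ converges in law to $\mathcal N(0,\tau^2)$, with $\tau>0$. Then $e_N=\lim_{T\to\infty}e_{N,T}$ exists, and*

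$$e_N=(1+o(1))\,\frac2\tau\sqrt{\frac{v\log N}{\pi N}}\qquad\text{as }N\to\infty.$$

Averaging shrinks signal and noise by the same factor, leaving a Gaussian synchronization problem with a random signal strength. The exact recovery threshold of that problem is known (Bandeira et al., 2017; Abbe et al., 2020). To first order, $e_N$ is the chance that the strength falls below it. The proof is in Appendix D.

## 5 Examples

All three examples have $K=2$ and every entry of $M$ equal to $1/2$. Below, $\xi$ is fractional Gaussian noise with Hurst index $H>1/2$.

**Two regimes.** In (1) the row difference is $\pm(0.4,-0.4)$, which has dimension one. By Theorem 2, the failure noted by Han et al. extends, in the almost sure sense, to all estimators and all ergodic dynamics. It need not occur in probability. If the sign of $\xi_t$ selects the matrix, then $d_1=1$ and row clustering is weakly consistent. If the matrices are chosen independently, then $\tau=0.2$ and $v=0.21$, so $e_N\sim\sqrt{21\log N/(\pi N)}$.

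**Three regimes.** Let $P^t$ equal

$$\begin{pmatrix}0.3&0.5\\0.5&0.6\end{pmatrix},\qquad\begin{pmatrix}0.5&0.5\\0.5&0.3\end{pmatrix},\qquad\begin{pmatrix}0.7&0.5\\0.5&0.6\end{pmatrix}$$

when $\xi_t$ is in its lower, middle and upper tercile, respectively. The first coordinate of the row difference is odd and monotone in $\xi_t$. The second is even and monotone in $\xi_t^2$. Hence $f_1$ and $f_2$ are nonzero and lie on different axes, so $(d_1,d_2)=(1,2)$.

**A probit factor.** Let $P^t_{kl}=\Phi(B_{kl}\xi_t)$, where $\Phi$ is the normal distribution function and $B_{11},B_{12},B_{22}$ are distinct and positive. Let $x,y,z$ be the corresponding values of $B/\sqrt{1+B^2}$. By Mehler's formula, $f_d$ is $(x^d-y^d,\,y^d-z^d)$ times the $d$th Hermite coefficient of $\mathbf 1_{(0,\infty)}$. That coefficient is nonzero for $d=1,3$ and zero for $d=2$. Thus $\det(f_1,f_3)$ is a nonzero multiple of $(x-y)(y-z)(z-x)(x+y+z)$, and $(d_1,d_2)=(1,3)$.

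| Model driven by $\xi$ | Weak consistency | Strong consistency |
|---|---|---|
| Two regimes | all $H>1/2$ | never |
| Three regimes | all $H>1/2$ | for $H>3/4$, not for $H<3/4$ |
| Probit factor | all $H>1/2$ | for $H>5/6$, not for $H<5/6$ |

## 6 Discussion

The information in the mean graph is governed by the accumulated differences between rows of $P^t$, of which $M$ describes only the linear growth. When the linear term vanishes, the dimension and the memory of the fluctuations decide whether the classes can be recovered. Our impossibility results concern the mean graph alone and do not restrict methods that keep the individual layers.

Besides the critical case in Remark 1, two questions remain. One is the exact decay rate of the error probability in Theorem 3. The other is the extension of Theorem 4 to general $K$.

## A Proof of Theorem 1

**Proof of Lemma 1.** Let $V^{ij}_T=(W_{T,ih}-W_{T,jh})_{h\ne i,j}$. If $c_i=c_j$, then $T\operatorname{dist}(i,j)=|V_T^{ij}|$. Otherwise each class has at least $m-1$ members besides $i$ and $j$, so

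$$T\operatorname{dist}(i,j)\ge\sqrt{(m-1)T\Delta_T}-|V^{ij}_T|.$$

Row clustering is correct when all within-class distances are below all between-class distances. An error therefore forces $|V_T^{ij}|\ge\frac12\sqrt{(m-1)T\Delta_T}$ for some $i,j$.

Take a $1/2$-net of the unit sphere of $\mathbb R^{N-2}$ with at most $5^N$ points. An error at $T\in J$ gives a point $u$ of the net with

$$u\cdot V^{ij}_T\ge x:=\tfrac14\big((m-1)\,n\min_{T\in J}\Delta_T\big)^{1/2}.$$

Given $\vec P$, the left side is a sum of independent centered terms whose squared ranges add up to $2$ per layer. By Hoeffding's maximal inequality, it reaches $x$ by time $2n$ with probability at most $e^{-x^2/(2n)}$. Sum over $i,j,u$. ∎

We use the local limit theorem for a sum $Y$ of independent Bernoulli variables with variance $\sigma^2>0$ (Platonov's bound; see Pitman, 1997). With $\varphi$ the standard normal density and $C$ an absolute constant,

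$$\sup_{y\in\mathbb Z}\big|\sigma\Pr(Y=y)-\varphi((y-EY)/\sigma)\big|\le C/\sigma.\tag{4}$$

**Proof of Lemma 2.** Let $Q=\binom N2$ and $v_0=\frac13\min_{k,l}E[P^1_{kl}(1-P^1_{kl})]$. By the ergodic theorem, almost surely, for all large $T$ and all $k,l$,

$$\sum_{T/2<t\le T}P^t_{kl}(1-P^t_{kl})\ge v_0T.$$

Condition on such a path. Write $S_T=T\bar G_T\in\mathbb Z^Q$, and let $\Theta^z_T$ be its conditional mean under the labeling $z$.

Let $(k,l)$ attain $\Delta_T$. Fix a labeling $c$, and obtain $c'$ by exchanging the labels of a node in class $k$ and a node in class $l$. The two partitions differ because $m\ge2$. Also $\|\Theta_T^c-\Theta_T^{c'}\|_\infty\le\sqrt{T\Delta_T}$.

The box $\mathcal B=\{y\in\mathbb Z^Q:\|y-\Theta^c_T\|_\infty\le\sqrt T\}$ has at least $T^{Q/2}$ points. Regard the estimator as a function of $S_T$. For some $z\in\{c,c'\}$, it differs from $z$ on at least half of $\mathcal B$.

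Work under $z$, condition on the first $s$ layers, and suppose that $\|W_s\|_\infty\le N\sqrt T$. The coordinates of $S_T-S_s$ are independent Bernoulli sums with variances in $[v_0T,T/4]$. The conditional mean of $S_T$ is $\Theta_T^z+W_s$. Each $y\in\mathcal B$ is within $x\sqrt T$ of this mean in every coordinate, where $x=1+N+\sqrt{\Delta_T}$.

Since $\Delta_T\le\sqrt{\log T}$, we have $\varphi(x/\sqrt{v_0})=T^{-o(1)}$, which dominates the error in (4). For large $T$, each $y\in\mathcal B$ therefore has conditional probability at least $T^{-Q/2}\varphi(x/\sqrt{v_0})^Q$. The error probability is at least

$$\tfrac12\varphi(x/\sqrt{v_0})^Q\ge b_0e^{-Q\Delta_T/v_0},$$

because $x^2\le2(1+N)^2+2\Delta_T$. Take $a_0=Q/v_0$. ∎

**Proof of Theorem 1.** Sufficiency in (a) follows from Lemma 1 with $J=\{T\}$ and bounded convergence. Sufficiency in (b) follows from Lemma 1 on dyadic intervals and the Borel–Cantelli lemma, given $\vec P$.

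For necessity in (a), suppose that $\Pr(\Delta_T\le R)\ge\epsilon$ along a subsequence. Apply Lemma 2 with $s=0$. Along that subsequence, the error probabilities, summed over the finitely many labelings, are at least $b_0e^{-a_0R}(\epsilon-o(1))$. So the estimator is not weakly consistent.

For necessity in (b), fix class sizes and an estimator. We show that strong consistency implies (2) with $a=a_0$. Put $w_j=e^{-a_0\rho_j}$, and suppose that $\sum_jw_j=\infty$ with positive probability. Fix such a path for which Lemma 2 holds, and let $T_j\in[2^j,2^{j+1})$ attain $\rho_j$.

The terms with $\rho_j>\sqrt{\log T_j}$ have a finite sum. Discard them, together with the finitely many $j$ too small for Lemma 2. By the pigeonhole principle, there is a set $\mathcal J$ of remaining indices, with a common parity and a common labeling $z_{T_j}=z$, such that $\sum_{\mathcal J}w_j=\infty$.

If $j'<j$ are consecutive in $\mathcal J$, then $T_{j'}\le T_j/2$. Under $z$, the event $A_j=\{\|W_{T_{j'}}\|_\infty\le N\sqrt{T_j}\}$ has probability at least $1/2$ by Chebyshev's inequality. For the first index, take $T_{j'}=0$. The ratios

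$$\frac{\sum_{j\in\mathcal J,\,j\le n}w_j\mathbf 1_{A_j}}{\sum_{j\in\mathcal J,\,j\le n}w_j}$$

lie in $[0,1]$ and have mean at least $1/2$. By Fatou's lemma, so does their limit superior. Hence $\sum_{\mathcal J}w_j\mathbf 1_{A_j}=\infty$ with probability at least $1/2$.

On this event, Lemma 2 shows that the probabilities of an error at $T_j$, given the layers up to $T_{j'}$, have an infinite sum. Lévy's conditional Borel–Cantelli lemma then gives infinitely many errors. Thus

$$\sum_z\Pr\nolimits_z(\text{infinitely many errors}\mid\vec P)\ge\tfrac12$$

on a set of paths of positive probability. Taking expectations shows that strong consistency fails for some labeling. ∎

## B Proof of Theorem 2

In case (a), the ergodic theorem gives $\liminf\Delta_T/T>0$, so (2) holds for every $a>0$.

For (b), we use the theorem of Atkinson (1976): the partial sums $X_T$ of a real, integrable, centered, stationary ergodic sequence satisfy $\liminf|X_T|=0$ almost surely. It applies to $D_T^{kl}$ for a tied pair of dimension at most one. Hence $\rho_j\le1$ infinitely often, and (2) fails for every $a$.

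For (c), choose a measurable $F$ that maps the standard normal law to $\nu$. A vector is almost surely orthogonal to $F_{k\cdot}(\xi_1)-F_{l\cdot}(\xi_1)$ exactly when it is orthogonal to every $f_d$. So the dimension of a tied pair is the dimension of the span of its $f_d$, and $d_2<\infty$. Apply Theorem 3, whose proof does not use Theorem 2, to fractional Gaussian noise with $\beta<1/d_2$. For independent $P^t$, a tied pair has $E|D^{kl}_T|^2=O(T)$, and Theorem 1(a) rules out weak consistency.

Finally, a pair of dimension zero makes $\Delta_T=0$. If tied pairs exist and none has dimension zero, then $d_1<\infty$, and Theorem 3(a) applies for small $\beta$. ∎

## C Proof of Theorem 3

Constants $C$ may change from line to line and never depend on $T$ or $n$. We use three published results.

- **Gaussian polynomials.** Let $Y\neq0$ be a polynomial of degree $d$ in jointly Gaussian variables. Then $\|Y\|_r\le(r-1)^{d/2}\|Y\|_2$ for $r\ge2$ (hypercontractivity; Janson, 1997). Also $\Pr(|Y|\le\epsilon\|Y\|_2)\le Cd\,\epsilon^{1/d}$ (Carbery and Wright, 2001).
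- **Van der Corput's bound** (Stein and Wainger, 2001). For a real polynomial $U(x)=\sum_{d\le q}u_dx^d$, put $[U]=\max_{d\ge1}|u_d|$. Then $|\int_Ie^{iU(x)}dx|\le C_q[U]^{-1/q}$ for every interval $I\subset[-1,1]$.
- **The functional Breuer–Major theorem** (Nourdin and Nualart, 2020). Suppose that $g$ is bounded, its Hermite coefficients of degree below $q\ge1$ vanish, and $\sum_t|\gamma(t)|^q<\infty$. Then $n^{-1/2}\sum_{t\le nx}g(\xi_t)$ converges weakly in $D[0,1]$ to a multiple of Brownian motion. In particular, its maximum absolute value is tight.

We also need two elementary bounds. First, Hermite polynomials of different degrees are uncorrelated, and $E[\mathrm{He}_d(\xi_s)\mathrm{He}_d(\xi_t)]=d!\,\gamma(s-t)^d$. So if $g$ is square integrable and has no Hermite terms of degree below $d$, then

$$E\Big(\sum_{t\le T}g(\xi_t)\Big)^2\le C\,\Gamma_d(T),\qquad
\Gamma_d(T):=\sum_{s,t\le T}\gamma(s-t)^d\asymp\begin{cases}T^{2h_d},&\beta d<1,\\T\log T,&\beta d=1,\\T,&\beta d>1.\end{cases}\tag{5}$$

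Moreover $\operatorname{Var}Z_d(T)=d!\,\Gamma_d(T)$.

Second, suppose that the partial sums $X_T$ of a stationary sequence satisfy $\|X_T\|_r\le CT^h$, with $r\ge2$ and $h>1/2$. Then

$$\big\|\max_{T\le n}|X_T|\big\|_r\le Cn^h.\tag{6}$$

Indeed, $[1,T]$ is a disjoint union of dyadic blocks of distinct lengths. The largest absolute sum over blocks of length $2^i$ has $L^r$ norm at most $C(n/2^i)^{1/r}2^{ih}$. Summing over $i$ gives (6).

**Proof of Lemma 3.** Let $L=2q+1$. Choose disjoint intervals $I_1,\dots,I_L\subset\{1,\dots,T\}$ of length $\lfloor T/L\rfloor$. For $x\in\mathbb R^T$, write $\hat x(\omega)=\sum_tx_te^{it\omega}$. We have $|\hat{\mathbf 1}_{I_l}(\omega)|\le\min(T,\pi/|\omega|)$. Parseval's identity, the Cauchy–Schwarz inequality and (3) give

$$(x\cdot\mathbf 1_{I_l})^2\le C\int|\hat x|^2\psi\,d\omega\int\min(T^2,\omega^{-2})|\omega|^{1-\beta}d\omega\le CT^\beta\operatorname{Var}(x\cdot\xi).$$

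Let $\alpha=bT^{-\beta/2}$, with $b>0$ a small constant. Then $\operatorname{Cov}(\xi)-\alpha^2\sum_l\mathbf 1_{I_l}\mathbf 1_{I_l}^\top$ is positive semidefinite. So we may represent $(\xi_1,\dots,\xi_T)$ as

$$\xi=\xi'+\alpha\sum_{l=1}^Lg_l\mathbf 1_{I_l},$$

where the $g_l$ are independent standard normals, independent of the Gaussian vector $\xi'$.

Condition on $\xi'$. The intervals are disjoint, so the vector in the lemma is a constant plus the sum of the independent vectors $(U_{p,l}(g_l),U_{q,l}(g_l))$, where

$$U_{d,l}(g)=T^{-h_d}\sum_{t\in I_l}\mathrm{He}_d(\xi'_t+\alpha g).$$

This polynomial has degree $d$. Its leading coefficient is $\lambda_d=b^d\lfloor T/L\rfloor/T$, which is nonrandom and bounded away from zero. Let $R_l$ be the coefficient of $g^p$ in $U_{q,l}$. Looking at degrees $p$ and $q$, we get, for real $x$ and $y$,

$$[xU_{p,l}+yU_{q,l}]\ge\max\{|x\lambda_p+yR_l|,\ |y\lambda_q|\}=:\Lambda_l(x,y).$$

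Van der Corput's bound also holds for the Gaussian measure. To see this, write

$$Ee^{iU(g)}=\int_0^\infty s\varphi(s)\int_{-s}^se^{iU(x)}dx\,ds.$$

After rescaling when $s>1$, the inner integral has modulus at most $C\max(1,s)[U]^{-1/q}$. Hence $|Ee^{iU(g)}|\le C[U]^{-1/q}$.

The conditional characteristic function of our vector therefore has modulus at most

$$\prod_{l=1}^L\min\{1,C\Lambda_l^{-1/q}\}\le\frac1L\sum_{l=1}^L\min\{1,C\Lambda_l^{-1/q}\}^L.$$

The linear map $(x,y)\mapsto(x\lambda_p+yR_l,\,y\lambda_q)$ has determinant $\lambda_p\lambda_q$, whatever the value of $R_l$. Since $L/q>2$, the right side has integral at most $C/(\lambda_p\lambda_q)$ over $\mathbb R^2$. Fourier inversion bounds the conditional density by a nonrandom constant. Averaging over $\xi'$ completes the proof. ∎

**Proof of Theorem 3.** For untied pairs, $|D_T^{kl}|^2/T$ grows linearly. By Theorem 1, it remains to study each tied pair. Fix one, with first rank $p$ and second rank $q$, and write $D_T=D^{kl}_T$. If $p=\infty$, then $D_T=0$ and no estimator is consistent. Otherwise put

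$$X_T=f_p\cdot D_T/|f_p|^2,\qquad\sigma_T^2=\operatorname{Var}Z_p(T).$$

The summands of $X_T-Z_p(T)$ have only Hermite terms of degree above $p$.

*Step 1: weak consistency.* If $\beta p>1$, then $E|D_T|^2=O(T)$ by (5), and weak consistency is impossible. If $\beta p\le1$, then (5) gives

$$\sigma_T^2/T\to\infty,\qquad\|X_T-Z_p(T)\|_2=o(\sigma_T).\tag{7}$$

The Carbery–Wright bound for $Z_p(T)$ now shows that $|X_T|/\sqrt T\to\infty$ in probability. This proves (a).

*Step 2: escape when $\beta q<1$.* Choose $u$ with $u\cdot f_p=0$ and $u\cdot f_q=1$. Every $f_d$ with $d<q$ is a multiple of $f_p$. Hence

$$X_T=Z_p(T)+E_p(T),\qquad u\cdot D_T=Z_q(T)+E_q(T),$$

where the summands of $E_d$ have only Hermite terms of degree above $d$.

Fix $0<\kappa\le\beta/4$ with $h_q-2\kappa>1/2$, and fix $h\in(1/2,h_q)$. Let

$$n=2^j,\qquad\epsilon=n^{-\kappa},\qquad\ell=\lceil n\epsilon^{1/h}\rceil.$$

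Cover $[n,2n)$ by $O(\epsilon^{-1/h})$ cells of length $\ell$, with left endpoints in $[n,2n)$. We exclude two events for each $d\in\{p,q\}$.

First, (5) and (6) give $\|\max_{T\le2n}|E_d(T)|\|_2\le Cn^{h_d-2\kappa}$. So this maximum exceeds $\epsilon n^{h_d}$ with probability $O(\epsilon^2)$.

Second, by hypercontractivity and (6), the oscillation of $Z_d$ on one cell has $L^r$ norm at most $C_r\ell^{h_d}\le C_rn^{h_d}\epsilon^{h_q/h}$. So the oscillation exceeds $\epsilon n^{h_d}$ on some cell with probability $O(\epsilon^{r(h_q/h-1)-1/h})$. This is $O(\epsilon)$ for a large fixed $r$.

Suppose that none of these events occurs, and that $|D_T|\le\epsilon n^{h_q}$ for some $T\in[n,2n)$. Since $h_q<h_p$, the left endpoint $T'$ of its cell satisfies

$$|Z_p(T')|\le C\epsilon n^{h_p},\qquad|Z_q(T')|\le C\epsilon n^{h_q}.$$

By Lemma 3, this has probability $O(\epsilon^2)$ for each endpoint. Altogether,

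$$\Pr\Big(\min_{n\le T<2n}|D_T|\le n^{h_q-\kappa}\Big)\le C(\epsilon+\epsilon^{2-1/h}).$$

Because $h>1/2$, the bound is summable in $j$. Almost surely, for all large $j$ and all $T\in[2^j,2^{j+1})$,

$$|D_T|^2/T\ge\tfrac12\,2^{j(2h_q-2\kappa-1)}.$$

If $\beta d_2<1$, this applies to every tied pair. Then $\rho_j$ grows geometrically, and (2) holds for all $a>0$. Taking $a=1/32$ gives strong consistency for every $m\ge2$.

*Step 3: return when $\beta q>1$.* By Step 1, we may assume that $\beta p\le1$. For an integer $A>1$, put

$$\Pi_n=\frac{Z_p(n)Z_p(An)}{\sigma_n\sigma_{An}}.$$

Hypercontractivity gives $E\Pi_n^2\le C$. The Carbery–Wright bound, applied to each factor, gives $E|\Pi_n|\ge b_1>0$. Both constants depend only on $p$. Furthermore,

$$E\Pi_n\le\frac{Cn\sum_{t=0}^{An}\gamma(t)^p}{\sigma_n\sigma_{An}}\le\frac{C\sigma_{An}}{A\sigma_n}.$$

By (5), the limit superior of the right side is at most $CA^{-\beta p/2}$, with $C$ independent of $A$. Fix $A$ so that $E\Pi_n\le b_1/2$ for large $n$. The negative part of $\Pi_n$ then has mean at least $b_1/4$. The Paley–Zygmund inequality gives $\Pr(\Pi_n\le-b_1/8)\ge b_2>0$. By (7),

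$$\Pr(X_nX_{An}<0)\ge b_2/2$$

for large $n$. The increments of $X$ are bounded, so on this event $|X_T|\le C$ for some $T\in[n,An]$.

Now let $Y_T=D_T-X_Tf_p$. Its summands are bounded and have no Hermite terms of degree below $q$. If $q=\infty$, they vanish. Since $\beta q>1$, the functional Breuer–Major theorem gives a constant $R$ with

$$\Pr\Big(\max_{T\le An}|Y_T|>R\sqrt n\Big)\le b_2/4.$$

So for every large $n$, with probability at least $b_2/4$, some $T\in[n,An]$ has $\Delta_T\le C$. Consequently $\Delta_T\le C$ infinitely often with probability at least $b_2/4$. Condition (2) fails for every $a$, which completes the proof of (b). ∎

## D Proof of Theorem 4

Add independent uniform variables $U_{ij}$ on $(-1/2,1/2)$ to the counts, and put

$$Y^T_{ij}=\frac{T\bar G_{T,ij}+U_{ij}-T/2}{\sqrt{vT}},\qquad\lambda_T=\frac{\sum_{t\le T}\theta_t}{\sqrt{vT}}.$$

Rounding recovers the counts, so the optimal error is unchanged. Given $c$ and almost any path, the counts are independent with variance $(v+o(1))T$. By (4) and Scheffé's lemma, the conditional law of $(Y^T_{ij}-\lambda_Tc_ic_j)_{i<j}$ tends in total variation to the standard normal law.

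Also $\lambda_T$ converges in law to $\lambda\sim\mathcal N(0,\tau^2/v)$. Apply Scheffé's lemma again, to the resulting Gaussian mixtures. For each $c$, the law of $Y^T$ converges in total variation to that of

$$Y_{ij}=\lambda c_ic_j+g_{ij},\qquad i<j,$$

where the $g_{ij}$ are independent standard normals, independent of $\lambda$. Hence $e_{N,T}$ converges to the Bayes error $e_N$ of this model. Let $\lambda_*=\sqrt{2\log N/N}$, and fix $\epsilon\in(0,1)$.

*Lower bound.* Reveal $\lambda$, and assume by symmetry that it is positive. The Bayes rule maximizes $\sum_{i<j}z_iz_jY_{ij}$. It errs if some $R_i=\sum_{j\ne i}c_ic_jY_{ij}$ is negative. The $R_i$ have variance $N-1$ and pairwise covariance $1$. They therefore have the joint law of

$$(N-1)\lambda+\sqrt{N-2}\,g_i+g_0,$$

with $g_0,\dots,g_N$ independent standard normals. Their minimum is negative with probability tending to one, uniformly over $\lambda\le(1-\epsilon)\lambda_*$. Thus $e_N\ge(1-o(1))\Pr(|\lambda|\le(1-\epsilon)\lambda_*)$.

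*Upper bound.* Maximize $|\sum_{i<j}z_iz_jY_{ij}|$, which does not require $\lambda$. Let $z$ differ from $c$ at $h$ nodes, with $1\le h\le N/2$. Let $A$ be the sum of $c_ic_jY_{ij}$ over the $h(N-h)$ pairs with exactly one changed node. Let $B$ be the sum over the other pairs, of which there are at least $N(N-2)/4$. Then $z$ scores at least as well as $c$ only if $AB\le0$.

Given $\lambda^2=x\lambda_*^2$ with $x\ge1$, Gaussian tail bounds show that the error is at most

$$\sum_{h=1}^{\lfloor N/2\rfloor}\binom NhN^{-xh(1-h/N)}+2^NN^{-x(N-2)/4}\le\sum_{h\ge1}\big(4N^{-(x-1)/2}\big)^h+2^NN^{-(N-2)/4}.$$

Here we used $\binom Nh\le(eN/h)^h$ and $eN^{h/N}/h\le4$. The latter holds at $h=1$ and $h=N$, and hence between them by log-convexity. The bound is $o(1)$ uniformly for $x\ge(1+\epsilon)^2$, and it is $O(1/N)$ for $x\ge4$. Therefore

$$e_N\le\Pr(|\lambda|\le(1+\epsilon)\lambda_*)+o(\lambda_*).$$

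Since $\epsilon$ is arbitrary,

$$e_N\sim\Pr(|\lambda|\le\lambda_*)\sim\frac{2\lambda_*\sqrt v}{\tau\sqrt{2\pi}}=\frac2\tau\sqrt{\frac{v\log N}{\pi N}}.\qquad∎$$
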